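# A Curvature Index for the Worst-Case Depth of Greedy Decision Trees in Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how deep a greedily grown decision tree must be to reach error $\varepsilon$ when its tests satisfy the weak hypothesis assumption with advantage $\gamma$. Every concave splitting criterion $G$ is assigned a number $c_G$, its *curvature index*. Depth $\lceil\ln(1/\varepsilon)/(8c_G\gamma^2)\rceil$ always suffices, and the constant is exact as $\gamma\to0$. The index is at most $1/4$, and only the square-root criterion of Kearns and Mansour attains this value. The Gini and entropy criteria have index zero. For every fixed $\gamma$, their worst-case depths are shown to be asymptotic to

$$\frac{1-4\gamma^2}{16\gamma^2\,\varepsilon}\qquad\text{and}\qquad\frac{\ln^2(1/\varepsilon)}{4\gamma\ln\frac{1+2\gamma}{1-2\gamma}},$$

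respectively. The choice of criterion can therefore change the required depth exponentially. The lower bounds come from an explicit construction and hold for every tie-breaking rule, leaf order and pruning rule.

## 1. Introduction

Decision trees are usually grown from the root down. At each node, the learner selects the test that most reduces a concave function $G$ of the class proportion $q$. CART uses the Gini criterion $q(1-q)$ [1], while the information gain underlying C4.5 uses the entropy [2].

Kearns and Mansour [3] showed that these procedures are boosting algorithms. Suppose that, under every distribution, some test predicts the class with probability at least $1/2+\gamma$. They proved that error $\varepsilon$ is reached with $(1/\varepsilon)^{O(1/(\gamma^2\varepsilon^2))}$ splits for the Gini criterion, $(1/\varepsilon)^{O(\ln(1/\varepsilon)/\gamma^2)}$ for the entropy, and $(1/\varepsilon)^{O(1/\gamma^2)}$ for the criterion $\sqrt{q(1-q)}$. This ranking was examined experimentally in [4], and a similar one was obtained from a computational standpoint in [5]. The analysis has been extended to private learning [6, 7] and to noisy data [8], and the link between curvature and rate is emphasized in [6]. For additive regression functions, the excess training error of CART at depth $d$ is known to be $O(1/d)$ [9]. Lower bounds for top-down induction are known in a different setting, where the comparison is with the smallest tree under the uniform distribution [10].

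The guarantees of [3] are upper bounds. They leave open whether the three criteria really boost at different rates, and whether some other criterion does as well as the square root. Both questions are answered here for the depth of the tree. Depth is the number of tests needed for a prediction, the number of sequential rounds of training, and the parameter by which growth is commonly stopped.

Two results are obtained. The first, the Depth Theorem, gives the exact leading constant of the depth for every concave criterion, without smoothness assumptions. It characterizes the criteria that achieve depth $O(\gamma^{-2}\ln(1/\varepsilon))$ and shows that the square root is the unique best one. The second gives sharp asymptotics, at every fixed $\gamma$, for a family containing the Gini and entropy criteria. For the three classical criteria, the orders of magnitude of the upper bounds can be derived from the single-node estimates of [3]. The matching lower bounds, the sharp constants for Gini and entropy, the general formula and the uniqueness statement are, to the author's knowledge, new.

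The upper bounds refine the potential argument of [3]. The lower bounds use the standard majority-vote example of boosting [11], together with tests that cut off very small sets. The attraction of CART to such tests is known as end-cut preference [1]. Rare decisive signals play a related role in dynamic information acquisition [12].

Section 2 fixes the notation, and Section 3 introduces the curvature index. Section 4 describes the construction and proves the Depth Theorem. Section 5 treats the Gini and entropy criteria, and Section 6 concludes. Fully grown trees are discussed in Appendix A.

## 2. Mathematical Notation and Node Aggregation

An *instance* consists of a finite set $X$, a target $f:X\to\{0,1\}$, a distribution $P$ on $X$, and a set $H$ of tests $h:X\to\{0,1\}$. Throughout, $0<\gamma<1/2$, $p=1/2+\gamma$ and $\bar p=1/2-\gamma$.

**Definition 2.1.** An instance is *$\gamma$-weak* if, for every distribution $Q$ on $X$, some $h\in H$ satisfies $Q(h=f)\ge p$.

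This is the weak hypothesis assumption of [3].

**Definition 2.2.** A *criterion* is a continuous concave function $G:[0,1]\to[0,\infty)$, not identically zero, with $G(0)=0$ and $G(q)=G(1-q)$.

The points reaching a node are aggregated into a vector $v=(a,b)$, where $a$ and $b$ are the masses of the positive and negative points. The node is *pure* if $ab=0$. Its impurity is

$$\Phi(a,b)=(a+b)\,G\!\left(\frac{a}{a+b}\right),\qquad \Phi(0,0)=0 .$$

The function $\Phi$ is continuous, concave and positively homogeneous. It is therefore superadditive and, being nonnegative, nondecreasing in each argument. A test that divides $v$ into $x$ and $v-x$ has *gain*

$$\Gamma(v,x)=\Phi(v)-\Phi(x)-\Phi(v-x)\ge0 .$$

**Definition 2.3.** The *greedy tree* $T_0$ is a single leaf. The tree $T_{d+1}$ is obtained by splitting every impure leaf of $T_d$ with a test of maximum gain. With sums taken over the leaves of $T_d$, let

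$$\operatorname{err}(T_d)=\sum\min(a,b),\qquad \Phi_d=\sum\Phi(a,b).$$

Both quantities are nonincreasing in $d$. Concavity and symmetry give

$$\operatorname{err}(T_d)\le\frac{\Phi_d}{2G(1/2)},\qquad \Phi_0\le G(1/2). \tag{1}$$

**Definition 2.4.** The *worst-case error* $E_G(\gamma,d)$ is the supremum of $\operatorname{err}(T_d)$ over all $\gamma$-weak instances and all ways of breaking ties. The *worst-case depth* is

$$D_G(\gamma,\varepsilon)=\inf\{d: E_G(\gamma,d)\le\varepsilon\}.$$

Any tree of depth at most $d$ whose splits have maximum gain at their nodes is a pruning of some $T_d$, and so has at least its error. The lower bounds below thus also apply to best-first growth and to pruned trees.

## 3. Mathematical Framework of the Curvature Index

### 3.1 The reference gain

The *reference split* is correct on exactly a fraction $p$ of each class. Its gain is

$$R(a,b)=\Phi(a,b)-\Phi(pa,\bar pb)-\Phi(\bar pa,pb).$$

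Let $g(q)=R(q,1-q)$. At the node $(q,1-q)$, the two children have masses $\tau_+=qp+(1-q)\bar p$ and $\tau_-=1-\tau_+$. Their class proportions are $q_+=qp/\tau_+$ and $q_-=q\bar p/\tau_-$. These have mean $q$, and

$$g(q)=G(q)-\sum_\pm\tau_\pm G(q_\pm),\qquad \sum_\pm\tau_\pm(q_\pm-q)^2=\frac{4\gamma^2q^2(1-q)^2}{\tau_+\tau_-}. \tag{2}$$

**Lemma 3.1.** *In a $\gamma$-weak instance, every impure node $v=(a,b)$ has a test of gain at least $R(v)$.*

*Proof.* Let $P_1$ and $P_0$ be the class-conditional distributions at the node. Represent a test by $(\alpha,\beta)=(P_1(h=1),P_0(h=1))$. Its gain $\Delta(\alpha,\beta)=\Gamma(v,(\alpha a,\beta b))$ is convex and vanishes at $(0,0)$ and $(1,1)$.

The convex hull of these points meets the quadrant $\{\alpha\ge p,\ \beta\le\bar p\}$. Otherwise, strict separation would give $\lambda\in[0,1]$ with $\lambda\alpha+(1-\lambda)(1-\beta)<p$ for every test. This contradicts Definition 2.1 for $Q=\lambda P_1+(1-\lambda)P_0$.

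Take $(\alpha,\beta)$ in the intersection and put $t=2\gamma/(\alpha-\beta)\le1$. Then $(p,\bar p)$ is the convex combination of $(\alpha,\beta)$, $(1,1)$ and $(0,0)$ with weights $t$, $\bar p-t\beta$ and $\bar p-t(1-\alpha)$. Hence $R(v)=\Delta(p,\bar p)\le\Delta(\alpha,\beta)$. By convexity, the last quantity is at most the largest gain of a test. ∎

### 3.2 The curvature index

At almost every point, a concave function has a second derivative and a second-order Taylor expansion. The following definition therefore applies to every criterion.

**Definition 3.1.** The *curvature index* of $G$ is

$$c_G=\operatorname*{ess\,inf}_{0<q<1}\,c(q),\qquad c(q)=\frac{-q^2(1-q)^2G''(q)}{G(q)} .$$

Multiplying $G$ by a positive constant changes neither the index nor the greedy tree. Table 1 lists some values obtained by direct differentiation.

| Criterion | $G(q)$ | $c_G$ |
|---|---|---|
| Square root | $\sqrt{q(1-q)}$ | $1/4$ |
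| Power, $0<\nu<1$ | $(q(1-q))^\nu$ | $\min\{\nu/2,\ \nu(1-\nu)\}$ |
| Mixture of [6], $0\le\nu\le1$ | $\nu\sqrt{q(1-q)}+(1-\nu)\min(q,1-q)$ | $\nu/4$ |
| Entropy | $-q\ln q-(1-q)\ln(1-q)$ | $0$ |
| Gini | $q(1-q)$ | $0$ |

*Table 1: Curvature indices of some criteria.*

**Lemma 3.2.** *Every criterion has $c_G\le1/4$, with equality if and only if $G$ is a multiple of $\sqrt{q(1-q)}$. Moreover,*

$$R(v)\ge 8c_G\gamma^2\,\Phi(v)\qquad\text{for all }v. \tag{3}$$

*Proof.* Let $\psi(t)=\Phi(t,1)$ and $F(z)=e^{-z/2}\psi(e^z)$, so that $\Phi(a,b)=\sqrt{ab}\,F(\ln(a/b))$ for $a,b>0$. With $t=e^z$ and $q=t/(1+t)$, differentiation gives

$$F''-\tfrac14F=e^{-z/2}t^2\psi''(t),\qquad \frac{t^2\psi''(t)}{\psi(t)}=-c(q).$$

The first identity holds for distributions, and the second holds almost everywhere. Since $\psi$ is concave, the singular part of $\psi''$ is nonpositive. Thus, in the sense of distributions,

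$$F''\le(\tfrac14-c_G)F. \tag{4}$$

If $c_G\ge1/4$, then $F$ is concave and positive on the whole real line, and hence constant. This means that $G$ is a multiple of the square-root criterion, for which $c(q)=1/4$ everywhere. The first claim follows.

For (3), it suffices to consider $a,b>0$. Put $\mu=\sqrt{1/4-c_G}$ and $\sigma=\ln(p/\bar p)$. Fix $z=\ln(a/b)$ and let $U(s)=\frac12(F(z+s)+F(z-s))$.

If $F$ is smooth, (4) gives $U''\le\mu^2U$, and $U'(0)=0$. The function $U'(s)\cosh\mu s-\mu U(s)\sinh\mu s$ then vanishes at zero and is nonincreasing. So $U(s)/\cosh\mu s$ is nonincreasing for $s\ge0$, and

$$U(\sigma)\le F(z)\cosh\mu\sigma .$$

Convolution with a nonnegative smooth kernel preserves (4), so this inequality extends to every $F$.

The map $x\mapsto\cosh(\sigma\sqrt x)$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. Therefore $\cosh\mu\sigma\le(1-4c_G)\cosh(\sigma/2)+4c_G$. Using $2\sqrt{p\bar p}=1/\cosh(\sigma/2)=\sqrt{1-4\gamma^2}$,

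$$\frac{R(v)}{\Phi(v)}=1-2\sqrt{p\bar p}\,\frac{U(\sigma)}{F(z)}\ge4c_G\left(1-\sqrt{1-4\gamma^2}\right)\ge8c_G\gamma^2 .\qquad∎$$

## 4. The Peeling Construction

The lower bounds offer the learner, at every step, a small pure set whose removal gains slightly more than the reference split. The tests that guarantee weak learning are then never used.

**Definition 4.1.** A *schedule* consists of a vector $v_0=(a_0,b_0)$ with $a_0+b_0=1$ and a sequence of *blocks* $B_1,\dots,B_d$. Block $B_i$ has mass $m_i>0$. Its vector $x_i$ is $(m_i,0)$ if the block is positive and $(0,m_i)$ if it is negative. Every remainder

$$v_i=(a_i,b_i)=v_0-x_1-\dots-x_i$$

must have two positive coordinates. For an index $j$, the symbol $j'$ denotes the last index before $j$ whose block has the opposite class, if there is one.

A schedule and an integer $N$ define an instance as follows.

- Two further blocks, with vectors $(a_d,0)$ and $(0,b_d)$, hold the remaining mass.
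- A point of $X$ is a pair $(B,y)$, where $B$ is a block and $y\in\{0,1\}^N$ agrees with the class of $B$ in exactly $\lceil pN\rceil$ positions. Its label is the class of $B$.
- Under $P$, the block is drawn according to its mass, and $y$ is uniform among the admissible strings.
- The tests are the coordinates $y_1,\dots,y_N$ and the functions $h_1,\dots,h_d$. Here $h_j$ is the indicator of $B_j\cup B_{j'}$, or of $B_j$ if $j'$ does not exist.

At every point, a fraction $p_N=\lceil pN\rceil/N\ge p$ of the coordinates is correct. By averaging, the instance is $\gamma$-weak. The block $B_{j'}$ is included in $h_j$ to make this test unattractive until $B_{j'}$ has been removed.

### 4.1 Forcing the order of the splits

**Lemma 4.1.** *Suppose that a schedule satisfies the following conditions.*

- *(P1) $\Gamma(v_{i-1},x_i)>R(v_{i-1})$ for every $i$.*
- *(P2) $m_{i+1}<m_i$ whenever $B_i$ and $B_{i+1}$ have the same class.*
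- *(P3) $\Gamma(v_{i-1},x_i)>\Gamma(v_{i-1},x_j+x_{j'})$ whenever $i\le j'<j$.*

*Then, for all large $N$, the greedy tree $T_d$ is unique. It removes $B_1,\dots,B_d$ in this order, and $\operatorname{err}(T_d)=\min(a_d,b_d)$.*

*Proof.* Suppose that $B_1,\dots,B_{i-1}$ have been removed. The only impure leaf has vector $v_{i-1}$. On this leaf $h_i$ is the indicator of $B_i$, and its gain is positive by (P1). The other tests fall into four cases.

1. A test $h_j$ with $j<i$ is constant on the leaf and has gain zero.
2. A coordinate $y_k$ is correct on a fraction $p_N$ of each class. Its gain tends to $R(v_{i-1})$ as $N\to\infty$. By (P1), one large $N$ makes it worse than $h_i$ at all $d$ steps.
3. A test $h_j$ with $j>i$ and $j'\ge i$ is worse than $h_i$ by (P3).
4. For any other $j>i$, the blocks $B_i,\dots,B_j$ have the same class, and $h_j$ removes only $B_j$. By (P2), $x_j=tx_i$ with $t<1$. Convexity of $\Gamma(v_{i-1},\cdot)$ bounds its gain by $t\,\Gamma(v_{i-1},x_i)$.

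Thus $h_i$ is the unique maximizer, and the claim follows by induction. ∎

### 4.2 Depth Theorem

**Theorem 4.1 (Depth Theorem).** *Let $G$ be any criterion.*

*(i) For all $\gamma$ and $d$,*

$$E_G(\gamma,d)\le\tfrac12\,(1-8c_G\gamma^2)^d .$$

*(ii) For every $\kappa>c_G$, there are $A,\gamma_0>0$, depending only on $G$ and $\kappa$, such that for all $\gamma\le\gamma_0$ and all $d$,*

$$E_G(\gamma,d)\ge A\,(1-8\kappa\gamma^2)^d .$$

*Proof.* Lemmas 3.1 and 3.2 give $\Phi_{d+1}\le(1-8c_G\gamma^2)\Phi_d$. Together with (1), this proves (i). Part (ii) is proved by constructing a schedule.

*A degenerate case.* Suppose that $G$ is linear on some interval $[0,q_1]$, and let $\gamma\le1/6$, so that $p/\bar p\le2$. At a node with class proportion at most $q_1/2$, the reference gain is zero. Removing positive mass $m$ from such a node has gain $G'(0)m>0$. Take $a_0=q_1/2$ and positive blocks of strictly decreasing masses, with total at most $q_1/4$. Lemma 4.1 gives $E_G(\gamma,d)\ge q_1/4$ for every $d$. From now on, $G$ is not linear near zero.

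*The schedule.* Choose a point $q_*$ at which $G$ has a second-order expansion and $c(q_*)<\kappa$. Put $v_*=(q_*,1-q_*)$. The tangent plane of $\Phi$ at $v_*$ is $L(a,b)=\ell_1a+\ell_0b$, where

$$\ell_1=G(q_*)+(1-q_*)G'(q_*),\qquad \ell_0=G(q_*)-q_*G'(q_*).$$

These are the values at $1$ and $0$ of the tangent to $G$ at $q_*$. Both are positive, since $G$ is not linear near either endpoint. Define

$$s(a,b)=\frac{\ell_1a}{L(a,b)},\qquad s_*=s(v_*),\qquad \zeta=\min(s_*,1-s_*),\qquad \delta=8\kappa\gamma^2 .$$

The number $s(v)$ determines the direction of $v$. Algorithm 1 keeps this direction close to that of $v_*$.

> **Algorithm 1: Construction of the schedule**
>
> 1. Set $v_0=v_*$.
> 2. For $i=1,\dots,d$:
>    - Set $\omega_i=\delta L(v_{i-1})$.
>    - If $s(v_{i-1})\ge s_*$, set $x_i=(\omega_i/\ell_1,\,0)$. Otherwise, set $x_i=(0,\,\omega_i/\ell_0)$.
>    - Set $v_i=v_{i-1}-x_i$.

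By construction,

$$L(v_i)=(1-\delta)^iG(q_*),\qquad L(x_i)=\omega_i=\delta(1-\delta)^{i-1}G(q_*). \tag{5}$$

A positive block decreases $s$ by $\delta(1-s)/(1-\delta)$, and a negative block increases it by $\delta s/(1-\delta)$. Assume $\delta\le\zeta/4$. By induction,

$$|s(v_i)-s_*|\le2\delta,\qquad \zeta/2\le s(v_i)\le1-\zeta/2. \tag{6}$$

In particular, every remainder has positive coordinates. Each step moves $s$ by at least $\delta\zeta/2$, so a run of blocks of one class has length at most $4/\zeta+1$. Hence

$$j-j'\le4/\zeta+1. \tag{7}$$

Condition (P2) follows from (5). In the rest of the proof, $o(1)$ refers to $\gamma\to0$ and is uniform in $i$, $j$ and $d$.

*A first-order estimate.* Let $v=v_{i-1}$, and let $x$ be either $x_i$ or $x_j+x_{j'}$ with $j'\ge i$. Then $L(x)\le2\delta L(v)$. By (6), every point of the segment from $v-x$ to $v$ has direction within $O(\delta)$ of $v_*$.

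The supergradients of $\Phi$ depend only on the direction. Since $\Phi$ is differentiable at $v_*$, they tend to $(\ell_1,\ell_0)$ as the direction tends to that of $v_*$ [13, Corollary 24.5.1]. Integration along the segment gives

$$\Phi(v)-\Phi(v-x)=(1+o(1))\,L(x). \tag{8}$$

*Condition (P1).* Since $\Phi(x_i)=0$, Equation (8) gives

$$\Gamma(v,x_i)=(1+o(1))\,\omega_i=(8\kappa+o(1))\gamma^2L(v).$$

Write $v=w\,(q,1-q)$. Then $q=q_*+O(\gamma^2)$ and $q_\pm=q_*+O(\gamma)$. Inserting the second-order expansion at $q_*$ into (2) yields

$$R(v)=w\left(-8\gamma^2q_*^2(1-q_*)^2G''(q_*)+o(\gamma^2)\right)=(8c(q_*)+o(1))\gamma^2L(v).$$

As $c(q_*)<\kappa$, condition (P1) holds for small $\gamma$.

*Condition (P3).* Let $x=x_j+x_{j'}$ with $i\le j'$. The two blocks have opposite classes, and $\omega_{j'}\ge\omega_j$. So, coordinatewise,

$$x\ge\left(\frac{\omega_j}{\ell_1},\frac{\omega_j}{\ell_0}\right)\ge\frac{\omega_j}{1-\zeta}\left(\frac{s_*}{\ell_1},\frac{1-s_*}{\ell_0}\right)=\frac{\omega_j}{1-\zeta}\cdot\frac{v_*}{\Phi(v_*)} .$$

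Monotonicity and homogeneity give $\Phi(x)\ge\omega_j/(1-\zeta)$. By (5) and (7), $\omega_j=(1-o(1))\omega_{j'}$. Equation (8) now gives

$$\Gamma(v,x)\le\left(2-\frac1{1-\zeta}+o(1)\right)\omega_{j'} .$$

The constant $2-1/(1-\zeta)$ lies in $[0,1)$, and $\omega_{j'}\le\omega_i$. Thus (P3) holds for small $\gamma$.

Finally, Lemma 4.1 together with (5) and (6) gives

$$E_G(\gamma,d)\ge\min(a_d,b_d)\ge\frac{\zeta\,G(q_*)}{2\max(\ell_0,\ell_1)}\,(1-\delta)^d .\qquad∎$$

Solving the two bounds for $d$ and applying Lemma 3.2 gives the following statement.

**Corollary 4.1.** *For every criterion, with the convention $1/0=\infty$,*

$$\lim_{\gamma\to0}\ \limsup_{\varepsilon\to0}\ \frac{\gamma^2D_G(\gamma,\varepsilon)}{\ln(1/\varepsilon)}=\frac1{8c_G},$$

*and the same holds with $\liminf$. In particular, $D_G(\gamma,\varepsilon)=O(\gamma^{-2}\ln(1/\varepsilon))$ uniformly in $\gamma$ if and only if $c_G>0$. The limit equals $1/2$ for the multiples of $\sqrt{q(1-q)}$ and is strictly larger for every other criterion.*

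## 5. Application to the Gini and Entropy Criteria

When $c_G=0$, the Depth Theorem excludes the rate $\gamma^{-2}\ln(1/\varepsilon)$ without identifying the true one. That rate is now computed, for every $\gamma$, for criteria whose curvature follows a power law near zero. Let

$$K_1=2\gamma\ln\frac p{\bar p},\qquad K_r=\frac{p^r\bar p^{\,1-r}+\bar p^{\,r}p^{1-r}-1}{r(r-1)}\quad(r>1).$$

**Theorem 5.1.** *Let $G$ be a criterion that is twice continuously differentiable on $(0,1)$, with $G''<0$. Suppose that $-G''(q)\sim Cq^{r-2}$ as $q\to0$, where $C>0$ and $r\ge1$. For every fixed $\gamma$, as $\varepsilon\to0$,*

$$D_G(\gamma,\varepsilon)\sim\begin{cases}\dfrac{\ln^2(1/\varepsilon)}{2K_1}, & r=1,\\[3mm] \dfrac{G'(0)}{(r-1)\,C K_r}\;\varepsilon^{-(r-1)}, & r>1.\end{cases}$$

*Proof.* If $r>1$, then $0<G'(0)<\infty$, and $G$ can be rescaled so that $G'(0)=1$. If $r=1$, then $G'(q)\sim C\ln(1/q)$ and $G(q)\sim Cq\ln(1/q)$.

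By (2) and Taylor's formula,

$$g(q)=\sum_\pm\tau_\pm\int_q^{q_\pm}(q_\pm-t)\,(-G''(t))\,dt .$$

As $q\to0$, the pair $(\tau_+,q_+/q)$ tends to $(\bar p,p/\bar p)$, and $(\tau_-,q_-/q)$ tends to $(p,\bar p/p)$. Put $k(x)=\int_1^x(x-t)t^{r-2}dt$. Rescaling the integrals by $q$ gives

$$g(q)\sim Cq^r\left[\bar p\,k(p/\bar p)+p\,k(\bar p/p)\right]=CK_rq^r .$$

For $0<x<1$, define

$$u(x)=\begin{cases}K_1x/\ln(1/x), & r=1,\\ CK_rx^r, & r>1,\end{cases}\qquad J(x)=\begin{cases}\ln^2(1/x)/(2K_1), & r=1,\\ x^{1-r}/((r-1)CK_r), & r>1,\end{cases}$$

with $u(0)=0$ and $J(0)=\infty$. The function $u$ is strictly increasing and convex, $u'(0)=0$, and $J'=-1/u$. In both cases,

$$g(q)\sim G'(q)\,u(q)\sim u(G(q))\qquad(q\to0). \tag{9}$$

It remains to show that $D_G(\gamma,\varepsilon)\sim J(\varepsilon)$. Fix $\eta\in(0,1)$.

*Lower bound.* Take $a_0$ small, and use only positive blocks, with

$$m_i=(1+\eta)\,u(a_{i-1}).$$

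Since $u(x)/x\to0$, the numbers $a_i$ stay positive. They decrease strictly, so (P2) holds. Condition (P3) is vacuous.

For (P1), let $a=a_{i-1}$ and $q=a/(a+b_0)$. By concavity,

$$\Gamma(v_{i-1},x_i)\ge m_i\,\partial_a\Phi(a,b_0)\ge(1+\eta)(1-q)\,G'(q)\,u(a).$$

As $a_0\to0$, both $q/a$ and $a+b_0$ tend to $1$, uniformly in $i$. By (9), $R(v_{i-1})=(1+o(1))G'(q)u(a)$. So (P1) holds for a sufficiently small $a_0$ that does not depend on $d$.

The ratio $a_i/a_{i-1}$ also tends to $1$ uniformly. After decreasing $a_0$ if necessary,

$$J(a_i)-J(a_{i-1})\le \frac{m_i}{u(a_i)}\le1+2\eta .$$

By Lemma 4.1, the error at depth $d$ is $a_d$. It exceeds $\varepsilon$ whenever $(1+2\eta)d<J(\varepsilon)-J(a_0)$. Hence $\liminf D_G(\gamma,\varepsilon)/J(\varepsilon)\ge1/(1+2\eta)$.

*Upper bound.* By (9) and symmetry, there is $x_1\in(0,1)$ such that $g(q)\ge(1-\eta)u(G(q))$ whenever $G(q)\le x_1$. By strict concavity and compactness, there is $\theta>0$ such that $g(q)\ge\theta G(q)$ whenever $G(q)\ge x_1$.

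Choose $x_0\in(0,x_1]$ with $u'(x_0)\le\theta$. Let $\varphi$ equal $(1-\eta)u$ on $[0,x_0]$ and follow its tangent beyond $x_0$. Then $\varphi$ is convex and increasing. It is at most $(1-\eta)u$ on $[0,x_1]$, and $\varphi(x)\le\theta x$ everywhere. Consequently $g(q)\ge\varphi(G(q))$ for all $q$.

The masses of the leaves sum to one. Lemma 3.1 and Jensen's inequality therefore give

$$\Phi_{d+1}\le\Phi_d-\varphi(\Phi_d).$$

After $d_0=\lceil G(1/2)/\varphi(x_0)\rceil$ levels, $\Phi_d\le x_0$. From then on, while $\Phi_d>0$,

$$J(\Phi_{d+1})-J(\Phi_d)\ge\frac{\Phi_d-\Phi_{d+1}}{u(\Phi_d)}\ge1-\eta .$$

Thus, for every instance and every $d\ge d_0$,

$$J(\Phi_d)\ge(1-\eta)(d-d_0). \tag{10}$$

If $r=1$, multiplying $\varepsilon$ by a constant changes $J(\varepsilon)$ only by a factor $1+o(1)$. Equations (1) and (10) then give $\limsup D_G(\gamma,\varepsilon)/J(\varepsilon)\le1/(1-\eta)$.

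If $r>1$, the constant in (1) must be improved. Since $G'(0)=1$ and $g>0$ on $(0,1)$, there is $M>0$ such that

$$\min(q,1-q)\le(1+\eta)G(q)+Mg(q)\qquad\text{for all }q .$$

Summing over the leaves gives $\operatorname{err}(T_j)\le(1+\eta)\Phi_j+M(\Phi_j-\Phi_{j+1})$. Let $d_1=\lceil M/\eta\rceil$ and average over $j=d,\dots,d+d_1-1$. By monotonicity,

$$\operatorname{err}(T_{d+d_1})\le(1+2\eta)\Phi_d .$$

Equation (10) now gives $\limsup D_G(\gamma,\varepsilon)/J(\varepsilon)\le(1+2\eta)^{r-1}/(1-\eta)$.

Letting $\eta\to0$ completes the proof. ∎

The Gini criterion has $r=2$, $C=2$, $G'(0)=1$ and $K_2=8\gamma^2/(1-4\gamma^2)$. The entropy has $r=1$. Therefore

$$D_{\rm Gini}(\gamma,\varepsilon)\sim\frac{1-4\gamma^2}{16\gamma^2\varepsilon},\qquad D_{\rm entropy}(\gamma,\varepsilon)\sim\frac{\ln^2(1/\varepsilon)}{4\gamma\ln\frac{1+2\gamma}{1-2\gamma}} .$$

On the same instances, the square-root criterion reaches error $\varepsilon$ by depth $\lceil\ln(1/\varepsilon)/(2\gamma^2)\rceil$. In the lower-bound instances, a fraction at least $1-a_0$ of the mass follows the long path. The separation thus holds for the average number of tests per prediction as well.

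The Gini bound also applies to regression. For $G(q)=q(1-q)$, the quantity $\Phi_d$ is the squared error of the regression tree. In the constructed instances, $f$ is an affine function of $y_1+\dots+y_N$, and hence an additive function of total variation at most $1/(2\gamma)$. The order $1/d$ in the training-error bound of [9] therefore cannot be improved.

Finally, the theorem determines the size of trees grown level by level.

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, the worst-case number of leaves of the first tree $T_d$ with error at most $\varepsilon$ is $2^{(1+o(1))D_G(\gamma,\varepsilon)}$.*

*Proof.* Only the lower bound needs proof. Take the lower-bound instance of Theorem 5.1 with $a_d>\varepsilon$, and choose $N$ with $N-\lceil pN\rceil\ge d$. Add a negative block $B_0$ on which $h_1=1$ and all other $h_j$ vanish, and renormalize. If its mass is small enough, the root test is still $h_1$. The branch $h_1=0$ is unchanged up to scale, so the error at depth $d$ still exceeds $\varepsilon$.

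On $B_0\cup B_1$, all the tests $h_j$ are constant. Every assignment to at most $d$ coordinates has positive probability under both classes, so all nodes of this branch are impure. By Lemma 3.1, each selected test has positive gain and must be a new coordinate. The branch therefore has $2^{d-1}$ leaves. ∎

For the entropy and $\gamma\le1/4$, this size is $(1/\varepsilon)^{\Theta(\ln(1/\varepsilon)/\gamma^2)}$ as $\varepsilon\to0$. Level-by-level growth thus attains the quasi-polynomial expression of [3].

## 6. Conclusions

The worst-case depth of a greedy tree under weak learning is governed by the curvature of its splitting criterion. The results establish that:

- depth $O(\gamma^{-2}\ln(1/\varepsilon))$ is guaranteed exactly when the curvature index is positive;
- the square-root criterion is, up to scaling, the only one with the best leading constant;
- the entropy needs depth of order $\ln^2(1/\varepsilon)$, and the Gini criterion depth of order $1/\varepsilon$, with explicit constants.

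The results have three limitations. For a general criterion, the constant in the Depth Theorem is shown to be exact only as $\gamma\to0$. Corollary 5.1 concerns level-by-level growth and makes no claim about the number of leaves under best-first growth. Finally, the analysis covers two classes and unnormalized gains, so it does not include the gain ratio of C4.5.

The exact exponential rate of an arbitrary criterion at a fixed $\gamma$ remains to be determined. In that regime a single block can move the class proportion appreciably, and the rate may depend on more than the curvature at one point.

## Appendix A. Fully Grown Trees

Let $P$ be uniform on $n$ examples, and let the tree grow until all leaves are pure. An error below $1/n$ is then zero. For fixed $\gamma$, the final depth is therefore $O(\ln n)$ for the square-root criterion and $O(\ln^2n)$ for the entropy. For the Gini criterion, the worst case has order $\sqrt n$.

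**Theorem A.1.** *On every $\gamma$-weak instance with $n$ equally weighted examples, the fully grown Gini tree has depth at most*

$$\frac{5\sqrt n}{4\gamma}+\frac{\ln n}{\ln(1+4\gamma^2)}+1 .$$

*For every $\gamma$, there is $A_\gamma>0$ such that, for infinitely many $n$, some such instance forces depth at least $A_\gamma\sqrt n$ under every tie-breaking rule.*

*Proof.* Measure $a$ and $b$ in numbers of examples, and put $w=a+b$. Then $\Phi=ab/w$, and (2) gives

$$R(a,b)=\frac{4\gamma^2a^2b^2}{w^3\tau_+\tau_-}\ge\frac{16\gamma^2\Phi^2}{w}. \tag{11}$$

Follow any path from the root. By Lemma 3.1, each step lowers $\Phi$ by at least $16\gamma^2\Phi^2/n$, and so raises $1/\Phi$ by at least $16\gamma^2/n$. After $\lceil\sqrt n/\gamma\rceil$ steps, $\min(a,b)\le2\Phi\le\sqrt n/(8\gamma)$. By symmetry, assume $a\le\sqrt n/(8\gamma)$.

Every later step has positive gain and removes at least one example. There are three kinds of steps.

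1. At most $\sqrt n/(8\gamma)$ steps remove a positive example.
2. At most $\sqrt n/(8\gamma)$ steps remove only negative examples from a node with $b<a$.
3. Each remaining step removes only negative examples from a node with $b\ge a$, reducing $w$ to some $w'$. Its gain is $a^2(1/w'-1/w)$, which is at least $4\gamma^2a^2/w$ by (11). Hence $w/w'\ge1+4\gamma^2$, and there are at most $\ln n/\ln(1+4\gamma^2)$ such steps.

Adding these counts proves the upper bound.

For the lower bound, fix $N$ with $p_N<1$. A *packet* is a set of examples of one class containing each admissible string $y$ of Section 4 once. Its size depends only on $\gamma$. Take $m$ packets, of which $k=\lfloor\xi\sqrt m\rfloor$ are positive, where $\xi>0$ is a small constant. The tests are the coordinates of $y$ and the indicators of the positive packets. As before, the instance is $\gamma$-weak.

Now measure $a$ and $b$ in packets. Consider a node containing all negative packets and $a\ge1$ positive ones. For large $m$, removing one positive packet has gain $b^2/(w(w-1))\ge1/4$. By the equality in (11), with $p_N$ in place of $p$, a coordinate has gain at most

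$$\frac{a^2}{w\,p_N(1-p_N)}\le\frac{2\xi^2}{p_N(1-p_N)} .$$

This is below $1/4$ when $\xi$ is small. The tree therefore removes one packet at a time and has depth $k$, which is of order $\sqrt n$. ∎
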